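# Lower Bounds for Non-Preemptive Speed Scaling with Equal Volumes or Laminar Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-preemptive speed scaling, $n$ jobs with volumes, release times, and deadlines must each be run without interruption. A processor at speed $s$ draws power $s^\alpha$, and the total energy is to be minimized. For one processor, Huang and Ott [11] gave a polynomial-time algorithm for equal-volume jobs and a quasipolynomial-time approximation scheme for laminar instances. We prove limits on improving both results.

Our main result is that, for every fixed rational $\alpha>1$, the equal-volume problem on $m$ identical processors is strongly NP-hard, and W[1]-hard with respect to $m$. Under the Exponential Time Hypothesis (ETH), it has no $f(m)\,n^{o(m)}$-time algorithm. The known running time $n^{O(m)}$ is therefore optimal up to the constant in the exponent.

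For laminar instances with bounded volume ratio, the scheme of Huang and Ott achieves the ratio $(1+\epsilon)^\alpha$ with $n^{O(1/\epsilon)}$ operations, whatever the value of $\alpha$. We show that this exponent is optimal under ETH when $\alpha$ is part of the input. For every fixed $\alpha>1$, solving such instances exactly is W[1]-hard with respect to the largest (integer) volume.

## 1 Introduction

A processor that runs more slowly spends less energy on the same work. Yao et al. [19] turned this trade-off into a scheduling problem. Each job $j$ has a *volume* $v_j$, which must be processed within its *time window* $[r_j,d_j)$. Speed $s$ requires power $s^\alpha$ for some $\alpha>1$, and we seek a schedule of least energy. In the *non-preemptive* version, each job has to occupy a single time interval on a single processor.

This version is strongly NP-hard already on one processor [3]. Huang and Ott [11] identified two kinds of structure that help: equal volumes and laminar time windows. Both are exploited by dynamic programming, and in both cases the table grows quickly. For equal volumes, the known extension to several processors [2] stores time points for every processor. For laminar windows, the table stores a job count for every size class. We show that, under standard assumptions, both kinds of exponential growth are unavoidable.

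### 1.1 Our Results and Techniques

Throughout, $f$ denotes an arbitrary computable function.

**Equal-Volume Jobs:** Fix a rational $\alpha>1$, and let the number $m$ of identical processors be part of the input. We prove that the problem with unit volumes is strongly NP-hard, is W[1]-hard with respect to $m$, and has no $f(m)\,n^{o(m)}$-time algorithm under ETH (Theorem 2). This matches the $n^{O(m)}$-time algorithm of Angel et al. [2]. To our knowledge, even NP-hardness was open. In contrast, scheduling equal jobs within their windows at a *fixed* speed takes polynomial time on any number of processors [18].

**Laminar Instances:** An instance is *laminar* if any two windows are nested or disjoint. We consider one processor and integer volumes that differ by a factor less than $4/3$. Under ETH, no algorithm that receives $\alpha$ and $\epsilon$ achieves the ratio $(1+\epsilon)^\alpha$ in time $f(1/\epsilon)(n+\alpha)^{o(1/\epsilon)}$. This matches the scheme of [11] on these instances. We obtain the corresponding bound for minimizing the maximum speed. For every fixed $\alpha>1$, we also rule out exact algorithms with running time $f(v_{\max})\,n^{o(v_{\max})}$ under ETH (Theorem 1).

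**Inclusive Assignment Restrictions:** The scheme of [11] builds on a PTAS of Muratore et al. [16] for makespan minimization with nested assignment restrictions. Our reduction shows that this problem has no efficient PTAS unless FPT = W[1], even if the sets of eligible machines form a chain (Corollary 1).

With equal volumes, there are no job sizes in which to encode a hard problem. We store information in time instead. A sequence of long jobs is cheapest when they all have the same length, so an offset chosen at its beginning is carried along to its end. Such an offset can name a vertex of a graph. Short jobs then compare two offsets at a time, using the strict convexity of the energy. For laminar instances, we let job counts act as the rows of a system of linear equations.

### 1.2 Related Work

Yao et al. [19] solved the preemptive problem on one processor. Antoniadis and Huang [3] proved that the non-preemptive problem is strongly NP-hard on laminar instances, and gave a constant-factor approximation. Better constants appear in [4, 8], and Im and Shadloo [12] obtained a quasipolynomial-time approximation scheme for general instances.

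For equal volumes, the algorithm of Angel et al. [2] is independent of [11] and handles every fixed number of processors. For an arbitrary number, Cohen-Addad et al. [8] gave a constant-factor approximation. The earlier hardness results concern other models. Albers et al. [1] proved strong NP-hardness for equal volumes when preemption is allowed but migration is not. The APX-hardness in [8] needs processor-dependent volumes. Lower bounds in terms of $m$ that come from bin packing [6, 14] need jobs of different sizes.

We borrow several standard devices. Separator jobs that cut the time axis into bins are used in [3]. Pairs of jobs that transmit truth values appear in [10], and related gadgets for interval assignment restrictions appear in [15]. Bodlaender and van der Wegen [5] encode a choice by the offset of a chain of jobs. There the input prescribes the delays within the chain, whereas we have to enforce them through the energy.

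### 1.3 Organization of the Paper

Section 2 fixes the model and the source problems. Section 3 treats laminar instances, and Section 4 treats equal-volume jobs. These two sections are independent of each other. All proofs are in the appendix.

## 2 Preliminaries and Notations

By Jensen's inequality, we may assume that each job runs at a uniform speed. A job of volume $v$ with an execution interval of length $\ell$ then uses energy $v^\alpha\ell^{1-\alpha}$. Half-open execution intervals can be distributed over $m$ processors if and only if no point lies in more than $m$ of them. We write OPT for the minimum energy. All final instances below have integer data bounded by a polynomial in $n$, so we measure running times in terms of $n$.

By the sparsification lemma [13], ETH provides a constant $c>0$ such that 3-SAT with $\nu$ variables and $\mu$ clauses cannot be solved in time $O(2^{c(\nu+\mu)})$.

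**Proposition 1 ([7, 9]).** *Deciding whether an $N$-vertex graph has a clique of size $k$ is NP-hard, and W[1]-hard with respect to $k$. Under ETH, it has no $f(k)N^{o(k)}$-time algorithm.*

**Definition 1 (Binary System).** A *binary system* consists of a nonnegative integer matrix $A$ with $k$ rows and a nonnegative integer vector $b$. It is *solvable* if $Ax=b$ for some 0/1-vector $x$. Its *weight* $W$ is the sum of the entries of $A$.

We may assume that $A$ has no zero row or column, and that $b_i$ is at most the $i$-th row sum $a_i$. In particular, $k\le W$. The next lemma is standard, and we include its proof for completeness.

**Lemma 1.** *Solvability of binary systems given in unary is W[1]-hard with respect to $k$. Under ETH, it cannot be decided in time $f(k)W^{o(k)}$.*

## 3 Laminar Instances

In this section there is one processor. We first turn a binary system into a packing problem, with a sequence of bins and a set of items, each *released* at some bin. A *packing* puts every item into its release bin or a later one, without exceeding any capacity.

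Every item will carry a bit. Each column of $A$ gets a block of bins, in which a single choice determines all the bits. Each row gets a supply of *counter items*, on which the blocks draw. Since all blocks reuse the same sizes, $O(k)$ sizes suffice. Let $B:=15(k+1)$.

**Definition 2 (Items and Bins).** For an *index* $i\in\{0,\dots,k\}$ and a *bit* $\sigma\in\{0,1\}$, the item sizes are as follows.

| Item | Size |
|---|---|
| $C(i,\sigma)$ | $64B+5i+\sigma$ |
| $X(\sigma)$ | $65B+\sigma$ |
| $Y(\sigma)$ | $68B+2(1-\sigma)$ |
| $Z(\sigma)$ | $80B+2(1-\sigma)$ |

A *$Y$-bin of index $i$* has capacity $197B+5i+2$. A *$Z$-bin of index $i$* has capacity $209B+5i+2$.

**Lemma 2.** *A collection of items fills a $Y$-bin of index $i$ exactly if and only if it is $\{C(i,\sigma),X(\sigma),Y(\sigma)\}$ for some $\sigma$. The same holds with $Z$ in place of $Y$.*

We call $\sigma$ the bit of the bin. An *$X$-pair* consists of $X(0)$ and $X(1)$, and likewise for $Y$ and $Z$.

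**Definition 3 (Packing Instance).** For each column $j$, let $w_j:=\sum_iA_{ij}$, and create a *block* of bins numbered $1,\dots,2w_j$.

- The first and last bins of the block are $Z$-bins. The others are $Y$-bins.
- The odd bins have index $0$. For each $i\ge1$, exactly $A_{ij}$ of the even bins have index $i$.
- A $Z$-pair is released at the first bin, an $X$-pair at every odd bin, and a $Y$-pair at every even bin except the last.

Concatenating the blocks gives $M:=2W$ bins, with capacities $c_1,\dots,c_M$. Let $\beta:=\sum_i b_i$. The following counter items are released at the very first bin.

- For each $i\ge1$, there are $b_i$ copies of $C(i,1)$ and $a_i-b_i$ copies of $C(i,0)$.
- There are $\beta$ copies of $C(0,0)$ and $W-\beta$ copies of $C(0,1)$.

**Lemma 3.** *A packing exists if and only if the binary system is solvable.*

We now place the bins on the time axis.

**Definition 4 (Laminar Instance).** Starting at time $0$, lay out intervals of lengths $c_1,\dots,c_M$, with a gap of length $64B$ between neighbors. Let $T$ be the end of the last interval. Each gap is the window of a *separator job* of volume $64B$. Each item becomes a job whose volume is its size. This job is released at the start of the interval of its release bin, and has deadline $T$.

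The item windows are nested, and each of them contains or avoids each separator window. Thus the instance is laminar. It has $n=8W-1$ jobs, with integer volumes in $[64B,81B)$. Let $\eta:=1/(500B)$.

**Lemma 4.** *The total volume is $T$. If the binary system is solvable, some feasible schedule has speed $1$ throughout $[0,T)$. Otherwise, every feasible schedule runs some job at a speed greater than $1+\eta$.*

Since $\eta$ depends only on $k$, Lemmas 1 and 4 give the following theorem.

**Theorem 1.** *Consider laminar instances on one processor with integer volumes and $v_{\max}/v_{\min}<4/3$. Under ETH, there is no algorithm that*

*(a) given $\alpha$ and $\epsilon$, finds a schedule of energy at most $(1+\epsilon)^\alpha\,\mathrm{OPT}$ in time $f(1/\epsilon)(n+\alpha)^{o(1/\epsilon)}$; or*

*(b) given $\epsilon$, finds a schedule whose maximum speed is within a factor $1+\epsilon$ of the least possible, in time $f(1/\epsilon)\,n^{o(1/\epsilon)}$; or*

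*(c) for some fixed $\alpha>1$, decides whether OPT is at most a given integer in time $f(v_{\max})\,n^{o(v_{\max})}$.*

*Under the weaker assumption FPT $\ne$ W[1], the same holds with the exponents of the running times replaced by $O(1)$.*

**Remark:** Part (a) is tight. With error parameter $\epsilon/4$, where $\epsilon\le1$, the scheme of [11] has ratio $(1+\epsilon/4)^{3\alpha-1}\le(1+\epsilon)^\alpha$. If the volume ratio is bounded, only $O(1/\epsilon)$ of its size classes are nonempty. It then considers $n^{O(1/\epsilon)}$ job vectors and performs $n^{O(1/\epsilon)}$ operations on energy values, regardless of $\alpha$.

We can also view the bins as identical machines. In makespan minimization with *inclusive restrictions*, each job is eligible on a suffix of the machine sequence. This problem has a PTAS [16, 17].

**Corollary 1.** *Makespan minimization with inclusive restrictions has no $(1+\epsilon)$-approximation in time $f(1/\epsilon)\,n^{O(1)}$ unless FPT = W[1], and none in time $f(1/\epsilon)\,n^{o(1/\epsilon)}$ under ETH.*

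## 4 Equal-Volume Jobs

We now fix a rational $\alpha>1$ and give every job volume $1$. An execution interval of length $\ell$ then costs
$$h(\ell):=\ell^{1-\alpha}.$$
We first reduce the clique problem to a variant in which the number of running jobs is limited only at integer times.

**Definition 5 (Gate Instance).** A *gate instance* consists of jobs with time windows, and *gates* $z=0,\dots,H-1$ with integer capacities $c_z\ge0$. An interval $[p,q)$ *crosses* $z$ if $p<z<q$. A *solution* chooses a nonempty subinterval $I_j$ of each window, such that at most $c_z$ of these intervals cross each gate $z$. Its cost is $\sum_jh(|I_j|)$.

An interval of a job is *aligned* if each of its endpoints is a gate or an endpoint of the job's window. Any interval can be extended to an aligned one without crossing another gate. It therefore suffices to consider solutions with aligned intervals.

Let $G$ be a graph on the vertices $0,\dots,N-1$, let $k\ge2$, and put $L:=8kN$. By adding isolated vertices, we may assume $L\ge4/(\alpha-1)$.

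A *conflict* is a tuple $(i,u,i',u')$, where $0\le i<i'<k$ and the vertices $u,u'$ are equal or nonadjacent. Thus $u_0,\dots,u_{k-1}$ form a $k$-clique if and only if no tuple $(i,u_i,i',u_{i'})$ is a conflict. Number the conflicts $1,\dots,R$.

We use *rounds* $\rho=0,\dots,R+1$ of length $L$, so $H:=(R+2)L$. For $0\le i<k$ and a vertex $u$, let
$$z(\rho,i,u):=\rho L+2(iN+u).$$
The *port* $(\rho,i)$ consists of all gates, even and odd, from $z(\rho,i,0)$ to $z(\rho,i,N-1)$. The ports are pairwise disjoint, and each lies in the first quarter of its round.

To choose the windows, we attach a *price* $\pi_z$ to each gate:
$$\varphi:=-h'(L)=(\alpha-1)L^{-\alpha},\qquad 
\pi_z:=\begin{cases}3\varphi/2&\text{if $z$ is even,}\\ \varphi/2&\text{if $z$ is odd.}\end{cases}$$
For an integer $1\le\ell\le L/4-2$ and a price $\pi$, define $\Delta(\ell,\pi)$ by
$$h(\ell)-h\big(\ell+\Delta(\ell,\pi)\big)=\pi. \tag{1}$$
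We have $-h'\ge4\varphi$ on $(0,L/4]$ and $-h'\le\alpha-1$ on $[1,\infty)$. Hence this number exists, and
$$L^{-\alpha}/2\le\Delta(\ell,\pi)\le3/8. \tag{2}$$

**Definition 6 (Gate Instance of $G$).** There are three kinds of jobs.

1. *Long jobs.* For $0\le\rho\le R$ and $0\le i<k$, job $J(\rho,i)$ has the window $[z(\rho,i,0),\,z(\rho+1,i,N-1))$. The long jobs with the same $i$ form *track* $i$. Its *span* consists of the gates from $z(0,i,0)$ to $z(R+1,i,N-1)$, inclusive.

2. *Test jobs.* If conflict number $\rho$ is $(i,u,i',u')$, let $a_\rho:=z(\rho,i,u)$ and $b_\rho:=z(\rho,i',u')$. Its test job has the *core* $[a_\rho,b_\rho)$ and the window $[a_\rho-\Delta,\,b_\rho+\Delta)$, where $\Delta=\Delta(b_\rho-a_\rho,3\varphi/2)$.

3. *Buffer jobs.* A buffer job for gate $z$ has the *core* $[z-1,z)$ and the window $[z-1,\,z+\Delta(1,\pi_z))$. In rounds $0$ and $R+1$, every port gate has a buffer job. In round $\rho\in\{1,\dots,R\}$, every even port gate other than $a_\rho$ and $b_\rho$ has one.

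The capacity $c_z$ is the number of tracks whose span contains $z$, plus one if $a_\rho<z<b_\rho$ for some $\rho$.

The parts of a window outside the core are called *overhangs*. A buffer job has one overhang, and a test job has two.

The idea is as follows. Track $i$ selects a vertex $u_i$ by switching from one long job to the next at $z(\rho,i,u_i)$. Neither of the two jobs crosses this gate, so one unit of capacity is left for an overhang. Using it saves exactly the price of the gate. If two selected vertices are in conflict, however, two such units go to the same test job. By strict convexity, the second one saves less.

To make this precise, define the *priced cost* of an interval by
$$\hat h(I):=h(|I|)+\sum_{z\text{ crossed by }I}\pi_z .$$
Let $\mu_j$ be the least priced cost of an aligned interval of job $j$. We call the aligned intervals that attain it *tight*. Put $\gamma:=L^{-3\alpha-2}$.

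**Lemma 5.** *The tight intervals of $J(\rho,i)$ are $[z(\rho,i,u),z(\rho+1,i,u))$ for $0\le u<N$. The tight intervals of a test or buffer job are its core, and its core together with exactly one overhang. Every other aligned interval of a job $j$ has priced cost at least $\mu_j+\gamma$. Moreover, every price is at least $\gamma$.*

Let $K:=\sum_j\mu_j-\sum_z\pi_zc_z$.

**Lemma 6.** *Every solution costs at least $K$. If $G$ has a $k$-clique, there is a solution of cost $K$ whose intervals all have length at least $1$. Otherwise, every solution costs at least $K+\gamma$.*

It remains to implement the gates by jobs. Let $\tau:=L^{-d}$, for a positive integer $d$ to be chosen.

**Definition 7 (Equal-Volume Instance).** Take $m:=k+4$ processors and the jobs of Definition 6. Move each non-integer window endpoint inwards, by at most $\tau$, to a multiple of $\tau/2$. For each gate $z$, add $m-c_z$ *blockers*, which are unit-volume jobs with the window $[z,z+\tau)$.

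Let $n_1$ be the number of blockers, and let $\Theta:=n_1h(\tau)+K$.

**Lemma 7.** *There is a choice of $d$, depending only on $\alpha$, such that $\mathrm{OPT}\le\Theta+\gamma/4$ if $G$ has a $k$-clique, and $\mathrm{OPT}>\Theta+\gamma/2$ otherwise.*

Together with Proposition 1, this yields our main theorem.

**Theorem 2.** *Fix a rational $\alpha>1$. Non-preemptive speed scaling of unit-volume jobs on $m$ identical processors is strongly NP-hard, and W[1]-hard with respect to $m$. Under ETH, it has no $f(m)\,n^{o(m)}$-time algorithm. For a constant $c$ depending only on $\alpha$, all three statements also hold for approximation within a factor $1+n^{-c}$.*

## 5 Conclusion

Under ETH, the exponent for equal-volume jobs must grow linearly with the number of processors. For laminar instances, the exponent of a $(1+\epsilon)^\alpha$-approximation that works for all $\alpha$ must grow linearly with $1/\epsilon$.

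The second bound uses $\alpha$ of order $\epsilon^{-1}\log n$, so it does not exclude an efficient approximation scheme for each fixed $\alpha$. It also does not show that the factor $\log n$ in the exponent of [11] is needed when the volume ratio is unbounded. Finally, our equal-volume instances are not laminar. We do not know whether the problem on $m$ processors stays hard when both restrictions are imposed together.

## A Proof of Lemma 1

For W[1]-hardness, suppose we seek a clique of size $\kappa$ in a graph on $\{1,\dots,N\}$. Introduce variables $y_{i,u}$ for $1\le i\le\kappa$ and all vertices $u$, with the equations $\sum_uy_{i,u}=1$. For each pair $i<i'$, introduce separate variables $e_{u,u'}$ for all ordered adjacent pairs $(u,u')$, with the equations
$$\sum_{u,u'} e_{u,u'}=1,$$
$$\sum_u u\,y_{i,u}+\sum_{u,u'}(N-u)e_{u,u'}=N,\qquad
\sum_{u'}u'\,y_{i',u'}+\sum_{u,u'}(N-u')e_{u,u'}=N.$$
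They say that the selected edge joins the vertices selected for $i$ and $i'$. The system has $O(\kappa^2)$ rows and polynomial weight, and it is solvable exactly when the clique exists.

For the ETH bound, take a 3-CNF formula with $\nu$ variables and $\mu$ clauses. Introduce a variable for each literal, with the equations $x+\bar x=1$. For each clause, require that its literals and two new slack variables sum to $3$. These $\nu+\mu$ equations are solvable exactly when the formula is satisfiable. Both sides of each equation always lie in $\{0,\dots,5\}$.

Split the equations into $k$ groups of size at most $g:=\lceil(\nu+\mu)/k\rceil$. Within each group, add them up with the multipliers $1,6,6^2,\dots$. By uniqueness of base-6 expansions, this preserves the solutions. The new system has $k$ rows and weight at most $k6^g$. For a sufficiently large constant $k$, an $f(k)W^{o(k)}$-time algorithm would therefore contradict ETH. ∎

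## B Proof of Lemma 2

The listed triples have the right total size. Conversely, all sizes lie in $[64B,81B)$ and all capacities lie in $[197B,210B)$. So an exactly filled bin contains three items.

Write each size as $64B+tB+r$, with $t\in\{0,1,4,16\}$ and $0\le r\le5k+1$. Three remainders $r$ sum to less than $B$. Hence the three values $t$ sum to $5$ in a $Y$-bin and to $17$ in a $Z$-bin. The only possibilities are $\{0,1,4\}$ and $\{0,1,16\}$, respectively.

The items are therefore $C(i',\sigma_1)$, $X(\sigma_2)$, and $Y(\sigma_3)$ or $Z(\sigma_3)$, according to the bin. Their remainders satisfy
$$5i'+\big(\sigma_1+\sigma_2+2(1-\sigma_3)\big)=5i+2.$$
The bracket lies between $0$ and $4$. Thus $i'=i$ and $\sigma_1+\sigma_2=2\sigma_3$, so the three bits agree. ∎

## C Proof of Lemma 3

We first check that the total size equals the total capacity. The numbers of $X$-, $Y$-, and $Z$-items equal the numbers of all bins, $Y$-bins, and $Z$-bins, respectively. For each index, there are as many counter items as bins. It remains to compare the terms that depend on the bits. They contribute $W$ for the counter items, $W$ for the $X$-items, and $2W$ for the $Y$- and $Z$-items together. The sum is $2M$, as required.

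Suppose that $Ax=b$. In block $j$, give the even bins the bit $x_j$ and the odd bins the bit $1-x_j$. Each $X$- or $Y$-pair serves its release bin and the next bin. The $Z$-pair serves the first and last bins of the block. For $i\ge1$, we need $\sum_jA_{ij}x_j=b_i$ copies of $C(i,1)$. We also need $\sum_jw_jx_j=\beta$ copies of $C(0,0)$. Hence the counter items match the demand, and we obtain a packing.

Conversely, every packing fills all bins exactly, so Lemma 2 applies. Fix one of the kinds $X,Y,Z$, and let $t_1<t_2<\cdots$ be the bins that need an item of this kind. The pairs of this kind are released at $t_1,t_3,t_5,\dots$. By induction on $r$, the $r$-th pair is placed in the bins $t_{2r-1}$ and $t_{2r}$: earlier pairs are used up, and later ones are not yet released.

Any two neighboring bins of a block therefore share an $X$- or $Y$-pair, and have opposite bits. So all even bins of block $j$ have a common bit $x_j$. Counting the copies of $C(i,1)$ gives $\sum_jA_{ij}x_j=b_i$ for all $i\ge1$. ∎

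## D Proof of Lemma 4

By Appendix C, the item volumes sum to $\sum_tc_t$, so the total volume is $T$. A packing immediately gives a schedule of speed $1$.

Now suppose that a feasible schedule never exceeds the speed $1+\eta$. Each separator runs for at least $64B/(1+\eta)$ time units, and so leaves at most $64B\eta$ of its window unused. The execution intervals of the separators cut $[0,T)$ into $M$ stretches, the $t$-th of which has length at most $c_t+128B\eta$.

Put an item into bin $t$ if its job runs in stretch $t$. This respects the releases, because stretch $t$ ends before the interval of bin $t+1$ starts. The load of bin $t$ is at most
$$(1+\eta)(c_t+128B\eta)\le c_t+(210B+256B)\eta<c_t+1.$$
Since loads are integers, we have a packing. By Lemma 3, the system is solvable. ∎

## E Proof of Theorem 1

The instance of Definition 4 has $n=O(W)$, $v_{\max}=\Theta(k)$, $1/\eta=\Theta(k)$, and $T=O(kW)$. Its volume ratio is less than $81/64<4/3$. By Lemma 1, it suffices to show how each of the three algorithms would decide solvability.

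(a) Put $\epsilon:=\eta/3$ and $\alpha:=\lceil\log_2T\rceil/\epsilon$. Then $n+\alpha=W^{O(1)}$, $(1+\epsilon)^\alpha\ge T$, and $(1+\epsilon)^2\le1+\eta$. If the system is solvable, the returned schedule has energy at most
$$(1+\epsilon)^\alpha T\le(1+\eta)^\alpha .$$
A job of volume $v\ge2$ at a speed $s>1+\eta$ would by itself use energy $vs^{\alpha-1}>(1+\eta)^\alpha$. Together with Lemma 4, this shows that the system is solvable if and only if the returned schedule has maximum speed at most $1+\eta$.

(b) Apply the same test with $\epsilon:=\eta$.

(c) Every schedule processes volume $T$ within $[0,T)$. By strict convexity, its energy is at least $T$, with equality only if its speed is $1$ almost everywhere. By Lemma 4, the system is solvable if and only if $\mathrm{OPT}\le T$. ∎

## F Proof of Corollary 1

Create a machine for each bin of Definition 3. Each item becomes a job that is eligible from its release bin onwards. Let $F:=500B$. For each $t$, add a *filler* of size $F-c_t>F/2$ that is eligible on the machines $t,\dots,M$.

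If the makespan is at most $F$, each machine holds exactly one filler. By induction on $t$, machine $t$ holds filler $t$. Hence the optimal makespan is at most $F$ if a packing exists, and at least $F+1$ otherwise. Now take $\epsilon:=1/(2F)=\Theta(1/k)$ and apply Lemmas 1 and 3. ∎

## G Proof of Lemma 5

Since $\alpha-1\ge4/L$, we have $h''(\ell)=\alpha(\alpha-1)\ell^{-\alpha-1}\ge4L^{-1}\ell^{-\alpha-1}$. Using (2) and $L+1\le L^2$, we obtain
$$\frac\varphi2\ge2L^{-\alpha-1}\ge\gamma,\qquad
\frac{h''(L+1)}2\ge2L^{-2\alpha-3}\ge\gamma,\qquad
\Delta^2h''(L)\ge\gamma \tag{3}$$
for every overhang length $\Delta$. In particular, every price is at least $\gamma$.

*Long jobs.* An aligned interval $[p,q)$ of a long job has integer endpoints. Since $\pi_z+\pi_{z+1}=2\varphi$ for all $z$,
$$\hat h([p,q))=\big(h(q-p)+\varphi\cdot(q-p)\big)-\frac{\pi_p+\pi_q}{2}.$$
The convex function $h(\ell)+\varphi\ell$ has its minimum at $\ell=L$. As $h''$ is decreasing, Taylor's theorem shows that its value at any other positive integer is larger by at least $h''(L+1)/2$.

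The subtracted term equals $3\varphi/2$ if both endpoints are even, and is at most $\varphi$ otherwise. So the tight intervals are those of length $L$ with even endpoints, which are exactly the listed ones. By (3), all other aligned intervals have priced cost at least $\mu_j+\gamma$.

*Test and buffer jobs.* Their windows are shorter than $L/4$. If an aligned interval does not contain the core, it has an integer endpoint that can be moved outwards by one unit within the core. This move lowers $h$ by at least $4\varphi$, and crosses one more gate, of price at most $3\varphi/2$. So it lowers the priced cost by more than $\gamma$. Repeating it leads to an aligned interval that contains the core.

It remains to compare the aligned intervals that contain the core. Let $\ell$ be the length of the core. By (1), adding one overhang leaves the priced cost unchanged. Adding both overhangs of a test job increases it by
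$$h(\ell+2\Delta)-h(\ell)+3\varphi=h(\ell+2\Delta)-2h(\ell+\Delta)+h(\ell)\ge\Delta^2h''(L)\ge\gamma. \qquad ∎$$

## H Proof of Lemma 6

Consider a solution with aligned intervals, and let $y_z\le c_z$ be the number of intervals that cross $z$. Then
$$\sum_jh(|I_j|)=K+\sum_j\big(\hat h(I_j)-\mu_j\big)+\sum_z\pi_z(c_z-y_z).$$
Call the solution *perfect* if all its intervals are tight and $y_z=c_z$ for all $z$. A perfect solution costs $K$, and its intervals have length at least $1$. By Lemma 5, every other solution with aligned intervals costs at least $K+\gamma$. It remains to show that a perfect solution exists if and only if $G$ has a $k$-clique.

Choose any tight intervals. The long job $J(\rho,i)$ starts in port $(\rho,i)$ and ends in port $(\rho+1,i)$. Hence a gate in the span of track $i$, but outside the ports of that track, is crossed by exactly one job of the track. Gates outside the span are not crossed by the track. A test job crosses all gates strictly inside its core, and all overhangs are at port gates.

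Consequently, $y_z=c_z$ holds automatically outside the ports. For a gate $z$ in port $(\rho,i)$, all but one unit of the capacity is accounted for. So $y_z=c_z$ is equivalent to the following condition:

> $(\ast)$ The number of jobs of track $i$ that cross $z$, plus the number of overhangs used at $z$, equals $1$.

Suppose that the solution is perfect, and let $1\le\rho\le R$. Let $J(\rho-1,i)$ end at $p$, and let $J(\rho,i)$ start at $q$. Both are even gates of port $(\rho,i)$. If $p\ne q$, there is an odd gate between them. It is crossed by neither job if $p<q$, and by both if $p>q$. There is no overhang at an odd gate of this round, so $(\ast)$ fails. Therefore $p=q$.

It follows that each track $i$ has a vertex $u_i$ such that $J(\rho,i)$ uses $[z(\rho,i,u_i),z(\rho+1,i,u_i))$ for all $\rho$. Suppose that $(i,u_i,i',u_{i'})$ were a conflict, with number $\rho$. Then track $i$ does not cross $a_\rho$, and track $i'$ does not cross $b_\rho$. Neither gate has a buffer job. By $(\ast)$, the test job uses both of its overhangs, so its interval is not tight. This contradiction shows that the vertices $u_i$ form a $k$-clique.

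Conversely, given a clique $u_0,\dots,u_{k-1}$, choose the above intervals for the long jobs. Each port gate is crossed at most once by its own track. Call it *vacant* if that track does not cross it. Give every test and buffer job its core, together with its overhangs at vacant gates.

In rounds $0$ and $R+1$, each port gate has exactly one overhang. In the other rounds, the vacant gates are the gates $z(\rho,i,u_i)$. They are even, so each of them also has exactly one overhang. Hence $(\ast)$ holds at all port gates. Since the clique contains no conflict, $a_\rho$ and $b_\rho$ are never both vacant. So all intervals are tight, and the solution is perfect. ∎

## I Proof of Lemma 7

Call the jobs of Definition 6 *ordinary*, and let $n_0$ be their number. From $L\ge16$ and $R\le L^2/128$, we get $H\le L^3/64$. As $n_0\le3H$, it follows that $n_0+1\le L^3$.

If all tracks select vertex $0$ and all other ordinary jobs use their cores, we obtain a solution of the gate instance of cost at most $n_0$. Thus $K\le n_0$ by Lemma 6, and
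$$K+\gamma/2\le L^3. \tag{4}$$

Let $\lambda:=L^{-3/(\alpha-1)}\le1$, so that $h(\lambda)=L^3$. Choose $d$ such that
$$h(\tau/2)-h(\tau)>L^3,\qquad 4\tau\le\lambda,\qquad 2\tau\,|h'(\lambda/2)|\,L^3\le\gamma/4. \tag{5}$$
Each side of these inequalities is a positive constant, depending only on $\alpha$, times a power of $L$. So a sufficiently large $d=d(\alpha)$ works for all $L$.

The last two inequalities have the following consequence. If the $n_0$ ordinary jobs have intervals of length at least $\lambda$, then shortening each by at most $2\tau$ increases their total cost by at most $\gamma/4$.

*Suppose that $G$ has a $k$-clique.* Take the solution of cost $K$ from Lemma 6, and shorten each interval by $\tau$ at both ends. The new intervals lie in the rounded windows. Let each blocker use its whole window. The total energy is at most $\Theta+\gamma/4$.

We check that $m$ processors suffice. A shortened interval meets $[z,z+\tau)$ only if the original one crossed $z$. Hence at most $c_z+(m-c_z)=m$ jobs run at any time in $[z,z+\tau)$. At all other times, only ordinary jobs run. Windows of the same track overlap only within its ports, so any time lies in at most $k+1$ windows of long jobs. It also lies in at most two windows of buffer jobs and at most one window of a test job. This gives at most $k+4=m$ jobs.

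*Suppose that some schedule has energy at most $\Theta+\gamma/2$.* Every blocker costs at least $h(\tau)$, so the ordinary jobs cost at most $K+\gamma/2$ in total. By (4), each of them runs for at least $\lambda$ time units.

By (4) and the first inequality in (5), every blocker runs for more than $\tau/2$ time units. Thus all $m-c_z$ blockers of gate $z$ are running at time $z+\tau/2$. At most $c_z$ ordinary jobs can be running at that time.

Shorten each ordinary interval by $\tau$ at its right end. If it still crosses $z$, then it contained $z+\tau/2$ before. We therefore obtain a solution of the gate instance, of cost at most $K+3\gamma/4$. By Lemma 6, $G$ has a $k$-clique. ∎

## J Proof of Theorem 2

The instance of Definition 7 has $m=k+4$ processors and $n$ jobs, where $L\le n\le(m+3)H\le L^4$.

Since $\alpha$ is a fixed rational number, the overhang lengths and $\Theta$ are given by explicit expressions in rational powers. They can be approximated to any inverse-polynomial accuracy in polynomial time. An approximation within $\tau/4$ suffices for the rounding in Definition 7. We can likewise compute a rational threshold strictly between $\Theta+\gamma/4$ and $\Theta+\gamma/2$, with numerator and denominator bounded by $L^{O(1)}$. By Lemma 7, OPT is at most this threshold if and only if $G$ has a $k$-clique.

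Moreover, $\Theta\le L^{O(1)}$ and $\gamma\ge L^{-O(1)}$, with constants depending only on $\alpha$. Hence, for a sufficiently large $c=c(\alpha)$, a $(1+n^{-c})$-approximate schedule has energy at most $\Theta+\gamma/3$ when the clique exists. Otherwise, its energy exceeds $\Theta+\gamma/2$. Evaluating the energy approximately distinguishes the two cases.

Finally, shift all times by $1$ and multiply them by $2/\tau$. This multiplies all energies by a common factor, so the threshold can be chosen in the same way. All release times and deadlines become nonnegative integers bounded by a polynomial in $n$. We have obtained a polynomial-time reduction from the clique problem with $m=k+4$ and $n\le(8kN)^4$, and the theorem follows from Proposition 1. ∎
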